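# WHICH AVERAGING RULES MAKE MONTE CARLO COUNTERFACTUAL REGRET MINIMIZATION CONVERGE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Outcome-sampling Monte Carlo counterfactual regret minimization (MCCFR) approaches a Nash equilibrium through the exact reach-weighted average of its strategies, but implementations return approximations to that average. Recent measurements found some of these several times as exploitable as the exact one. They leave open whether the loss is a constant factor, a slower rate, or convergence itself. We decide convergence for all five rules in that comparison. OpenSpiel's default rule does not converge: on standard Liar's Dice, with positive probability, its exploitability exceeds 1/24 at every iteration. On one game with four information sets, that rule, lazy-weighted averaging and own-playthrough optimistic averaging all fail with probability one. The optimistic rule of the original algorithm, regarded as a heuristic, converges almost surely in every game, because regret matching has bounded cubic variation. However, it has no polynomial rate. On a fixed game with five information sets its exploitability almost surely exceeds $c/\log T$ infinitely often, while the exact average of the same run has exploitability $O(\sqrt{\log T/T})$. Of the five rules, only stochastic averaging on the opponent's playthrough keeps the guarantee of MCCFR.

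## 1 INTRODUCTION

A guarantee for a game solver is useful only if it covers the strategy the solver returns. For counterfactual regret minimization (CFR; Zinkevich et al., 2007), it covers an average in which every iteration contributes at every information set. Outcome sampling (Lanctot et al., 2009) touches a few information sets per iteration, so implementations estimate that average from the visits they make.

Anonymous (2026) compared five such estimators with the exact average on shared runs. After $10^7$ iterations, OpenSpiel's rule was 1.7 to 9 times as exploitable as the exact average. The original optimistic rule reached a factor of 1.62 and lazy-weighted averaging a factor of 1.43. That paper also identified the bias of each rule. Bias alone does not settle convergence: it may vanish along the runs that self-play produces, and a wrong average may still be an equilibrium.

A small example shows what can happen. Player 2 either stays out, for payoff 0, or enters, after which player 1 chooses between winning 1 and losing 3. With probability 1/4, both playthroughs of the first iteration enter. Player 1 learns the winning move, and player 2 stays out from then on. OpenSpiel's rule has recorded only player 1's initial uniform strategy, so the returned profile has exploitability at least 1/2 forever.

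The other rules survive this example. Deciding their behavior requires following self-play over unbounded time. Table 1 gives the outcome.

- **Three rules do not converge.** OpenSpiel's rule fails with positive probability on a standard benchmark (Theorem 2). It and two other rules fail on almost every run of one small game (Theorem 3).
- **The original rule always converges.** The proof uses a bound on the movement of regret matching that holds on every run (Lemma 1 and Theorem 1).
- **The original rule can be exponentially slower than exact averaging.** On one fixed game, its error returns to order $1/\log T$ infinitely often (Theorem 4).

Table 1: Exploitability after $T$ iterations. All entries hold almost surely. Upper bounds hold in every game, and each lower bound holds in one fixed game. The exploration rate is $\varepsilon$.

| rule | converges in every game | bound |
|---|---|---|
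| EXACT, STOCH/OPP | yes | $O(\sqrt{\log T/T})$ |
| OPT/OPP (original) | yes | $\ge c/\log T$ infinitely often |
| STOCH/OWN (OpenSpiel) | no | $\limsup\ge 1/24$ |
| OPT/OWN | no | $\limsup\ge 1/24$ |
| LWA (lazy-weighted) | no | $\limsup\ge(1-\varepsilon)/(24+8\varepsilon)$ |

## 2 RELATED WORK

**Averaging rules.** The guarantees of Lanctot et al. (2009) and Farina et al. (2020) concern the exact average. Lanctot (2013) discusses the optimistic, stochastic and lazy-weighted rules, and treats the first as a heuristic and the last as its correction. We use the solver, rule names and read-outs specified by Anonymous (2026), including their description of OpenSpiel (Lanctot et al., 2019). They maintain the exact average along sampled visits, as Kozuno et al. (2021) did for a mirror-descent learner. They also prove concentration for STOCH/OPP, so the first row of Table 1 is essentially known. We know of no earlier theorem on convergence to equilibrium for the other four rows.

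**Stability of regret matching.** Farina et al. (2023) relate the stability of the strategy to the size of the regret vector. Monotonicity of that vector's norm is central to Anagnostides et al. (2025), Zhang et al. (2025) and Nguyen et al. (2026). Lemma 1 combines these two ideas. Burch et al. (2019) analyze the extra term caused by alternating updates, which we control with Lemma 1.

**Persistent fluctuations.** Muthukumar et al. (2020) show that sampling noise can prevent current strategies from converging. Moon (2026) shows that fictitious play can approach the equilibrium set without settling at a point. Neither effect makes the average exploitable. Our counterexamples combine such movement with an averaging error. Their steering lemma is a discrete version of the change-of-measure argument for support theorems (Stroock & Varadhan, 1972).

## 3 BACKGROUND

**Games.** Games are finite, two-player and zero-sum, with perfect recall and positive chance probabilities. For a behavioral strategy $\sigma$, let $w(I)$ be the player's own probability of reaching information set $I$. The sequence form is $x(I,a)=w(I)\sigma(I,a)$. Exploitability is
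$$\mathrm{expl}(x,y)=\tfrac12\Big(\max_{x'}u_1(x',y)+\max_{y'}u_2(x,y')\Big).$$

**The solver.** Fix $\varepsilon\in(0,1)$; OpenSpiel uses 0.6. Let $R^t$ be the regret tables after $t$ iterations, with $R^0=0$. Regret matching (Hart & Mas-Colell, 2000) takes $\sigma^t(I,\cdot)$ proportional to $R^t(I,\cdot)^+$, or uniform if that vector is zero. The players' sequence forms are $x^t$ and $y^t$.

Iteration $t$ consists of player 1's playthrough at $(x^{t-1},y^{t-1})$, followed by player 2's at $(x^t,y^{t-1})$. The update player samples from $\varepsilon\,\mathrm{Unif}+(1-\varepsilon)\sigma$, and the opponent samples from $\sigma$.

The sampled utility vector $g^t$ is supported on the update player's last action. Its entry there is the payoff divided by the product of that player's own sampling probabilities. It is bounded and conditionally unbiased. With $I'$ ranging over the player's next information sets after $(I,a)$, the update is
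$$\hat v(I,a)=g^t(I,a)+\sum_{I',b}\sigma(I',b)\hat v(I',b),\qquad R(I,a)\mathrel{+}=\hat v(I,a)-\sum_b\sigma(I,b)\hat v(I,b).$$
Write $U^t=\sum_{s\le t}g^s$ and $\rho_t(I)=\|R^t(I,\cdot)^+\|_2$. For any utility vectors and any strategy $x$, the CFR decomposition (Zinkevich et al., 2007; Farina et al., 2020) gives
$$\sum_{s\le t}\langle g^s,x-x^{s-1}\rangle\le\sum_I\rho_t(I).\tag{1}$$
It also holds within the subtree of any first decision point.

**The rules.** The exact table is $S^T=\sum_{t=1}^Tx^t$. Shifting the index by one changes it by $O(1)$, which affects nothing below. The other rules update $\hat S(I,\cdot)$ at visits, using the strategy $x$ carried into that playthrough.

- STOCH adds $x(I,\cdot)/q(h)$, where $q(h)$ is the probability of sampling the visited history. It is read as stored.
- OPT adds $(t-\tau_I)x(I,\cdot)$, where $\tau_I$ is the iteration of the previous visit, initially 0. At read-out it adds $(T-\tau_I)x^T(I,\cdot)$ to a copy of the table.
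- LWA passes pending weights down the tree on the opponent's playthrough. We need only that its table at a first decision point is the sum of $\sigma(I,\cdot)$ over visits (Anonymous, 2026, Appendix A).

The suffix OWN or OPP says on whose playthrough the visits are counted. Tables are normalized locally, and a zero table gives the uniform strategy. We write $\hat x$ for player 1's returned strategy and $\mathrm{expl}_T$ for the exploitability of the returned profile.

The constants $c,C>0$ depend only on the game and $\varepsilon$, and may change between occurrences. Unmarked norms are $\ell_1$.

## 4 THE RULES THAT CONVERGE

### 4.1 REGRET MATCHING MOVES SLOWLY

Every change of strategy increases $\rho(I)$, and a large $\rho(I)$ makes later changes small.

**Lemma 1 (Variation).** *On every run, $\rho_t(I)$ is nondecreasing and is at most $C$ times the square root of the number of own visits to $I$. For either player and $T\ge2$,*
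$$\sum_{t\le T}\|x^t-x^{t-1}\|^2\le C\log T,\qquad\sum_{t=1}^\infty\|x^t-x^{t-1}\|^3\le C.$$

**Proposition 1 (Baseline).** *There are finitely many martingales $M^j$ with bounded increments such that the exact average satisfies, for $T\ge2$,*
$$T\,\mathrm{expl}_T\le C\sqrt{T\log T}+C\max_j|M_T^j|.\tag{2}$$
*Both EXACT and STOCH/OPP have $\mathrm{expl}_T=O(\sqrt{\log T/T})$ almost surely.*

All proofs are in Appendix A.

### 4.2 THE OPTIMISTIC RULE ON THE OPPONENT'S PLAYTHROUGH

Fix an information set $I$ of player 1 and write $w_t=\|x^t(I,\cdot)\|$. Let $v(t)$ be the first iteration at or after $t$ in which the opponent's playthrough visits $I$, capped at $T$. The OPT/OPP table is
$$\hat S^T(I,\cdot)=\sum_{t\le T}x^{v(t)}(I,\cdot).\tag{3}$$
A visit has conditional probability at least $cw_t$, and probability zero when $w_t=0$. Gaps can therefore be very long. The next lemma shows that the weight cannot change much during a late gap.

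**Lemma 2 (Error of the optimistic rule).** *Almost surely:*

*(a) As $t\to\infty$, $\ \sup_{T\ge t}\|x^{v(t)}(I,\cdot)-x^t(I,\cdot)\|\to0$.*

*(b) Call $t\le T$ dormant if $w_t<2T^{-1/8}$. Then*
$$\hat S^T(I,\cdot)=S^T(I,\cdot)+\sum_{t\ \mathrm{dormant}}x^{v(t)}(I,\cdot)+O(T^{7/8}).$$

**Theorem 1 (The original rule converges).** *In every game, OPT/OPP satisfies $\mathrm{expl}_T\to0$ almost surely.*

The theorem gives no rate. Section 6 shows that the dormant sum can rule out every polynomial one.

## 5 THE RULES THAT FAIL

### 5.1 OPENSPIEL'S RULE ON LIAR'S DICE

In Liar's Dice(1,6), each player rolls one private six-sided die. The bids are ordered $1{\times}1,\dots,1{\times}6,2{\times}1,\dots,2{\times}6$. A bid $k{\times}f$ is true if at least $k$ dice show $f$ or 6. Player 1 opens, and the players then take turns raising or calling. On a call, the bidder wins 1 if the bid is true and loses 1 otherwise.

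This game is also known as Bluff(1,1) and one-die Dudo. Its value for player 1 is $-7/258$ (Lanctot, 2013; Neller & Lanctot, 2013). We use only that the value is negative.

**Theorem 2 (Failure on a benchmark).** *On Liar's Dice(1,6), with positive probability, STOCH/OWN has $\mathrm{expl}_T>1/24$ for every $T$. The same holds for every rule that adds nonnegative multiples of the carried strategy at own visits and is read as stored.*

Thus no change of importance weights can repair the rule. The proof makes player 1 abandon one opening bid permanently, which freezes the stored replies to it.

### 5.2 STEERING A RUN

To obtain failures with probability one, we use games in which sampling noise keeps the strategies moving.

A *test game* begins with chance selecting one of several branches, each with probability $\kappa$. There are two kinds of branch.

- In a *wall*, player 2 moves at an information set $W$ that occurs nowhere else. The action *out* pays 0. After *in*, only player 1 and chance move, and player 1's expected loss is $\ell_W(x)$.
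- In every other branch, each payoff is zero or comes from a *coin*. A coin is a final fair chance move paying $\pm1$ to its *owner*, the player who moved last.

We require a strategy $x^*$ with $\ell_W(x^*)\le-m<0$ for all walls. Since $x^*$ guarantees player 1 at least 0,
$$\mathrm{expl}(x,y)\ge\tfrac\kappa2\,\ell_W(x).\tag{4}$$
Call $W$ *active* in iteration $t$ if $\sigma^{t-1}(W,\mathrm{in})>0$. Define
$$V_W(t)=\sum_{s\le t}\ell_W(x^s),\qquad N_W(t)=\kappa\sum_{s\le t}\sigma^{s-1}(W,\mathrm{in}),\qquad N=\sum_WN_W.$$

**Lemma 3 (Walls).** *Almost surely, for all large $t$, $V_W(t)\le C\sqrt{t\log t}$. If $W$ is active in iteration $t$, then also $V_W(t)\ge-C\sqrt{t\log t}$.*

A *schedule* assigns each coin $\xi$ a step function $\varphi_\xi$ on $[0,1]$. For large $n$, let $\mathbb Q_n$ be the law of the run when $\xi$ has mean $\varphi_\xi(t/n)/(\kappa\sqrt n)$ on its owner's playthrough in iteration $t\le n$. This adds $\varphi_\xi(t/n)/\sqrt n$, times the opponent's reach, to the mean of $g^t$ at the action preceding the coin. The law $\mathbb Q_n$ is only a proof device: all conclusions concern the unmodified solver.

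We track the following processes, each of which has bounded increments:

- the coordinates of both players' $U^t$;
- the regrets $R^t(W,\mathrm{out})$;
- the left side of (1) at $x^*$;
- the numbers of visits to each information set on each player's playthroughs.

The *compensator* of a process is the sum of its conditional mean increments, given the run before each playthrough. A run is *$n$-typical* if every tracked process stays within $C_0\sqrt n$ of its $\mathbb Q_n$-compensator for the first $n$ iterations.

**Lemma 4 (Steering).** *For each $\beta>0$ there is a $C_0$, independent of the schedule, with the following property. Let $F_n$ be events determined by the first $n$ iterations. Suppose $\liminf_n\mathbb Q_n(F_n\mid H)\ge\beta$ for every possible finite initial run $H$. Then the events $E_n=F_n\cap\{n\text{-typical}\}$ satisfy $\liminf_n\mathbb P(E_n)>0$, and almost surely infinitely many of them occur.*

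*For large $n$, every $n$-typical run satisfies, for all $t\le n$,*
$$mN(t)\le C\sqrt n+\frac1{\sqrt n}\sum_{s\le t}\sum_\xi|\varphi_\xi(s/n)|\,|x^{s-1}(\xi)-x^*(\xi)|.\tag{5}$$
*Here $\xi$ ranges over player 1's coins and $x(\xi)$ is player 1's own reach of $\xi$. The constant $C$ may depend on $\beta$ but not on the schedule.*

### 5.3 FAILURE WITH PROBABILITY ONE

In the test game $\Gamma_1$, player 1 has information sets $J$ and $I$, and player 2 has $L$ and $W$. There are four branches, and $J$ and $L$ each span several of them.

1. At $J$, *stop* leads to a coin and *go* pays 0.
2. At $L$, *open* leads to a coin and *closed* pays 0.
3. At $L$, *closed* pays 0 and *open* leads to $J$. There *stop* pays 0 and *go* leads to $I$. At $I$, action $a$ pays 0 and action $b$ leads to a coin.
4. At the wall $W$, *in* leads to $J$, and *go* then leads to $I$. Player 1 loses $-1$, $1$ and $7$ after *stop*, $a$ and $b$, respectively.

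The game has 15 terminal histories. We take $x^*$ to be *stop*, so $m=1$.

**Theorem 3 (Almost-sure failure).** *On $\Gamma_1$, almost surely, $\limsup_T\mathrm{expl}_T\ge1/24$ for STOCH/OWN and OPT/OWN, and $\limsup_T\mathrm{expl}_T\ge(1-\varepsilon)/(24+8\varepsilon)$ for LWA.*

Player 2's choice at $L$ has no effect on expected payoffs, but it controls how often player 1's information sets are visited. Infinitely often it lines up with player 1's movement, and each rule then overweights an exploitable action.

## 6 THE ORIGINAL RULE HAS NO POLYNOMIAL RATE

The test game $\Gamma_2$ has three branches. In the first, player 1 moves at $K$, where $+$ leads to a coin and $-$ pays 0. The other two are walls $W_+$ and $W_-$.

After *in* at either wall, a fair chance move sends player 1 to $K$ or to $J$. At $J$, *stop* ends the game and *go* leads to $I$, which has actions $a$ and $b$. Player 1's losses are:

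| | $+$ | $-$ | stop | $a$ | $b$ |
|---|---|---|---|---|---|
| $W_+$ | 8 | −24 | −4 | 0 | 4 |
| $W_-$ | −24 | 8 | 2 or 6 | 0 | −2 |

The entry "2 or 6" is a fair chance move, which we call the *toss*. The game has five information sets and 16 terminal histories.

**Theorem 4 (Logarithmic lower bound).** *On $\Gamma_2$, almost surely there are infinitely many $T$ such that OPT/OPP satisfies*
$$\mathrm{expl}_{T'}\ge\frac c{\log T}\qquad\text{for all }T'\in\Big[T,\ T+\frac{cT}{\log T}\Big].$$
*Moreover, $\frac1n\sum_{T\le n}\mathbb E\,\mathrm{expl}_T\ge c/\log^2n$ for all large $n$.*

The second statement shows that stopping at a uniformly random iteration does not restore a polynomial rate in expectation.

The idea is as follows. The walls take turns only $O(\log T)$ times, which keeps $\rho_T(J)=O(\log T)$. A single update can then raise the weight of $I$ from zero to order $1/\log T$, after a gap of order $T$. The rule credits that weight to the whole gap and assigns it to $a$. This happens when the exact average has no slack against $W_-$, so the error is exploitable.

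## 7 CONCLUSION

The averaging rule determines whether outcome-sampling MCCFR converges and whether it has a polynomial rate. Among the rules studied, an implementation that needs the guarantee must use the exact average or STOCH/OPP.

These are worst-case results, and we have not optimized their constants. The probability obtained in Theorem 2 is very small, and the two test games use exact indifferences. We do not know whether OPT/OPP can be slower than $1/\log T$ on some other game.

## A PROOFS

**Proof of Lemma 1.** Let $I$ have at least two actions. Before the first own playthrough through $I$ with nonzero payoff, the player's regrets at $I$ and below it are zero. That playthrough therefore uses uniform strategies at and below $I$. Hence $|\hat v(I,a)|\ge c$ for the sampled action, and the update leaves $\rho(I)\ge c$.

Consider a later increment $r$. It is bounded and orthogonal to $z=R(I,\cdot)^+$. Put $z'=(R(I,\cdot)+r)^+$, and let $\rho,\rho'$ be the Euclidean norms of $z,z'$. Then
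$$\rho'^2\le\|z+r\|_2^2=\rho^2+\|r\|_2^2,\tag{6}$$
which gives the upper bound on $\rho_t(I)$. Also $\langle z',z\rangle\ge\langle R(I,\cdot)+r,z\rangle=\rho^2$, so $\|z'-z\|_2^2\le\rho'^2-\rho^2$. In particular $\rho'\ge\rho$.

The local strategy moves by some $d\le C\|z'-z\|_2/\rho'$, and $\|z'-z\|_2\le\|r\|_2\le C$. Therefore
$$d^2\le C\,\frac{\rho'^2-\rho^2}{\rho'^2}\le C\log\frac{\rho'}\rho,\qquad d^3\le C\,\frac{\rho'^2-\rho^2}{\rho'^3}\le C\Big(\frac1\rho-\frac1{\rho'}\Big).$$
Both bounds telescope. The claims follow because the sequence form is Lipschitz in the local strategies. □

**Two consequences.** The proof shows that $R(I,\cdot)=0$ until $\rho(I)>0$. An action with negative regret therefore has probability zero. At a set with two actions $a$ and $b$, this gives
$$R(I,a)-R(I,b)>\rho(I)\ \Longrightarrow\ \sigma(I,a)=1.\tag{7}$$
In both test games, put $D(I)=R(I,b)-R(I,a)$ and $D(J)=R(J,\mathrm{go})-R(J,\mathrm{stop})$. The cumulative sampled value of $I$ equals $U(a)-R(I,a)$, and also equals $U(b)-R(I,b)$. Since the larger of the two regrets lies in $[0,\rho(I)]$,
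$$D(I)=U(b)-U(a),\qquad\big|D(J)-\max\{U(a),U(b)\}+U(\mathrm{stop})\big|\le\rho(I).\tag{8}$$

**Proof of Proposition 1.** Fix pure strategies $x$ and $y$. By (1), Lemma 1 and unbiasedness, each of
$$\sum_{s\le T}\big[u_1(x,y^{s-1})-u_1(x^{s-1},y^{s-1})\big],\qquad\sum_{s\le T}\big[u_1(x^s,y^{s-1})-u_1(x^s,y)\big]$$
is at most $C\sqrt T$ plus a martingale with bounded increments. When the two are added, the middle terms cancel up to $C\sum_s\|x^s-x^{s-1}\|$. This is at most $C\sqrt{T\log T}$ by Cauchy–Schwarz and Lemma 1, which proves (2). Azuma's inequality and Borel–Cantelli give the almost-sure rate.

Next suppose that each table $\hat S(I,\cdot)$, after some positive rescaling, is within $E$ of $S^T(I,\cdot)$. The two normalized tables then differ by at most $2E/\|S^T(I,\cdot)\|$. The exact average reaches $I$ with own probability $\|S^T(I,\cdot)\|/T$, so induction on depth gives
$$\|\hat x-S^T/T\|\le CE/T.\tag{9}$$
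For STOCH/OPP, the own reach cancels in $x(I,\cdot)/q(h)$, so the increments are bounded. Their conditional mean is $x(I,\cdot)$ times the number of histories in $I$ (Anonymous, 2026, Proposition 2). Azuma's inequality and (9) finish the proof. □

**Proof of Lemma 2.** Abbreviate $x^t(I,\cdot)$ to $x^t$, and put $\Delta_s=\|x^{s+1}-x^s\|$.

(a) Fix a rational $\eta>0$. Let $h_s$ be the least $j\ge1$ such that iteration $s+j$ has a visit or $w_{s+j}<\eta$. Condition on the run before the opponent's playthrough of iteration $s+1$. This determines $\Delta_s$, and the conditional probability of $h_s>j$ is at most $(1-c\eta)^j$.

By Lemma 1, $\mathbb E\sum_s\Delta_s^3h_s^6<\infty$. Hence $\gamma_t=\sup_{s\ge t}\Delta_sh_s^2\to0$ almost surely.

Suppose $t\le t'<t''$, with no visit and no weight below $\eta$ strictly between $t'$ and $t''$. Then $h_s\ge t''-s$ for $t'\le s<t''$, so
$$\|x^{t''}-x^{t'}\|\le\gamma_t\sum_{j\ge1}j^{-2}\le2\gamma_t.$$
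There is no visit strictly between $t$ and $v(t)$. If there is also no weight below $\eta$, the last bound applies directly. Otherwise, apply it from $t$ to the first such time, and from the last such time to $v(t)$. Both $x^t$ and $x^{v(t)}$ then have mass at most $\eta+2\gamma_t$. In either case $\|x^{v(t)}-x^t\|\le2\eta+4\gamma_t$. Let $t\to\infty$ and then $\eta\to0$.

(b) Put $\theta=T^{-1/8}$ and $k=\lceil\theta^{-1}\log^2T\rceil$. The probability that some $k$ consecutive iterations up to $T$ all have weight at least $\theta$ and no visit is at most $T(1-c\theta)^k$. This is summable in $T$, so almost surely no such stretch exists for large $T$.

Call $t$ *rough* if $\Delta_t+\dots+\Delta_{t+k-1}>\theta$. By Hölder's inequality, the cubes of these terms then sum to at least $\theta^3/k^2$. Lemma 1 allows at most $Ck^3/\theta^3=O(T^{3/4}\log^6T)$ rough times.

If $t\le T-k$ is neither rough nor dormant, then $v(t)<t+k$ and $\|x^{v(t)}-x^t\|\le\theta$. Dormant times contribute at most $2\theta T$ to $S^T(I,\cdot)$. Summing in (3) proves the claim. □

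**Proof of Theorem 1.** By (3) and Lemma 2(a), each of player 1's tables is within $o(T)$ of the exact table. The same argument applies to player 2 with $y^{t-1}$ in place of $x^t$. Player 2's closing update uses $y^T$, which changes the table by at most $T\|y^T-y^{T-1}\|=o(T)$. Now apply (9) and Proposition 1. □

**Proof of Theorem 2.** Write $(d,e)$ for the dice of players 1 and 2, and let $B$ be the opening $2{\times}5$. Let $O_d$ be player 1's first information set with die $d$. Let $I_e$ be player 2's information set after $B$, where the choices are to call or to raise to $2{\times}6$.

*A finite initial run.* Fix a large $k$ and put $t_0=6+6k$. The following has positive probability.

- In iterations 1 to 6, player 1's playthrough has dice $(2,1)$, opening $B$ and a call.
- In iteration $e\le5$, player 2's playthrough has dice $(1,e)$, opening $B$ and a call. In iteration 6 it has dice $(6,6)$, opening $B$ and a raise.
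- In the next $6k$ iterations, player 1's playthrough has dice $(d,1)$, opening $B$ and a call, $k$ times for each $d$. Player 2's playthrough has $d=2$, for which $B$ now has probability zero.

Player 2 wins its first six playthroughs. It therefore calls at $I_1,\dots,I_5$ and raises at $I_6$. Each $I_e$ has had exactly one own visit, so its stored average is uniform.

Player 1 loses all of its playthroughs, so $R^{t_0}(O_d,B)<0$ for every $d$. Write $U^t(d,s)$ for the cumulative sampled payoff of a plan $s$ in the subtree of $O_d$. Then $U^{t_0}(d,B)\le-k$, while $U^{t_0}(d,s)=0$ for plans with any other opening. All of player 1's moves after $B$ are forced, so (1) gives
$$R^t(O_d,B)\le U^t(d,B)-U^t(d,s)+C\sqrt t.\tag{10}$$

*The opening never returns.* Restart at $t_0$ the martingales of (2) and the martingale parts of $U$. For large $k$, Azuma's inequality and a union bound show that, with conditional probability at least 1/2, all of them stay within $t^{0.6}$ for every $t\ge t_0$. Work on this event.

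Suppose $t>t_0$ is the first time at which some $R^t(O_d,B)\ge0$. Until then no $I_e$ is updated again. So $B$ wins with probability $2/6$ when $d=5$, and with probability $1/6$ for every other die. We compare it with plans that make another opening and call any raise. An advantage of $1/6$ in winning probability lowers the conditional mean of the difference in (10) by $1/18$ per iteration.

- If $d\le4$, opening $2{\times}d$ wins whenever $e\in\{d,6\}$. If $d=5$, opening $1{\times}5$ wins whenever $e\le4$. In both cases (10) is at most $-k-(t-t_0)/18+Ct^{0.6}$, which is negative for large $k$.
- If $d=6$ and $t\le k^{3/2}$, opening $2{\times}6$ wins with probability $1/6$. So (10) is at most $-k+Ck^{0.9}<0$.

It remains to treat $d=6$ and $t>k^{3/2}$. Here $t_0=O(t^{2/3})$, so by (2) the exact average has exploitability $O(t^{-1/3})$. The game's value is negative. Hence no strategy beats player 2's exact average $\bar y$ with probability above $1/2+O(t^{-1/3})$.

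Consider opening $1{\times}6$ and calling any raise. Let $r$ be the probability, over $e$ and $\bar y$, that player 2 answers with a bid $2{\times}f$ such that $e\in\{f,6\}$. With die 6, the plan wins with probability $1-r$. After any raise, it wins with at least four of the other five dice. Used with every die, it therefore wins with probability at least
$$\frac{1-r}6+\frac{4r}6=\frac16+\frac r2.$$
It follows that $r\le2/3+O(t^{-1/3})$. With die 6 the plan thus wins with probability at least $1/3-O(t^{-1/3})$ against $\bar y$. So (10) is at most $-t/18+O(t^{2/3})<0$.

Every case contradicts the choice of $t$. Hence $B$ never regains positive probability, and the returned strategy at every $I_e$ is uniform forever.

*Exploitability.* Against uniform replies, $B$ wins with probability $1/2$ for $d\le4$, $2/3$ for $d=5$ and $7/12$ for $d=6$. The mean is $13/24$, for a payoff of $1/12$. Player 2's best response earns a positive amount because the value is negative. Thus $\mathrm{expl}_T>1/24$. The sizes of the averaging increments were never used. □

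**Proof of Lemma 3.** The upper bound follows from (4) and Proposition 1. For the lower bound, $R^t(W,\mathrm{in})-R^t(W,\mathrm{out})$ equals $\kappa V_W(t)$ plus a martingale with bounded increments. If $W$ is active in iteration $t$, then by (7) this difference is at least $-C\sqrt t$ at time $t-1$. Apply Azuma's inequality and Borel–Cantelli. □

**Proof of Lemma 4.** Fix $H$. Under $\mathbb Q_n(\cdot\mid H)$, each tracked process minus its compensator is a bounded initial term plus a martingale of variance at most $Cn$. The constant does not depend on the schedule. By Doob's inequality we can choose $C_0$ so that $\mathbb Q_n(E_n\mid H)\ge\beta/2$ for all large $n$.

Each playthrough meets at most one coin. A coin with mean $\mu$ and outcome $\pm1$ multiplies the likelihood ratio $d\mathbb Q_n/d\mathbb P$ by $1\pm\mu$, a factor with second moment $1+\mu^2$. Since $\mu^2=O(1/n)$, the ratio given $H$ has second moment at most some $C_\varphi$ that is independent of $n$ and $H$. Cauchy–Schwarz gives
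$$\mathbb P(E_n\mid H)\ge\frac{\beta^2}{4C_\varphi}\quad\text{for all large }n.$$
Taking $H$ empty proves the first claim. The event that infinitely many $E_n$ occur has probability at least $\beta^2/(4C_\varphi)$ given every $H$. By Lévy's zero-one law it has probability one.

For (5), let $\nu_W(s)=N_W(s)-N_W(s-1)$. The left side of (1) at $x^*$ has compensator
$$\sum_{W}\sum_{s\le t}\big(\ell_W(x^{s-1})-\ell_W(x^*)\big)\nu_W(s)$$
plus coin terms, whose absolute value is at most the last term of (5). The compensator of $R^t(W,\mathrm{out})$ is $-\sum_{s\le t}\ell_W(x^s)\nu_W(s)$. On a typical run, each of these compensators is at most $C\sqrt n$, by (1) and Lemma 1.

Adding them gives (5) with the extra term $C\sum_{W,s}\|x^s-x^{s-1}\|\nu_W(s)$. By Hölder's inequality and Lemma 1, this term is at most $CN(t)^{2/3}$. For a fixed schedule it follows that $N(t)=O(\sqrt n)$. The extra term is then $o(\sqrt n)$ and can be absorbed. □

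**Proof of Theorem 3.** Fix a small $\delta>0$ and a large $\Lambda$. The schedule consists of nine *pushes*. Push $j$ biases one coin on an interval of length $\delta$, with $\varphi$ constant and $\int\varphi=\pm\Lambda^j$. We name each coin by the action preceding it. The pushes run back to back in four groups:

| start of group | pushes | resulting play |
|---|---|---|
| $0$ | 1: open down; 2: stop up | closed, stop |
| $1/3+50\delta$ | 3: open up; 4: $b$ down; 5: stop down | open, go, $a$ |
| $2/3$ | 6: $b$ up; 7: stop up; 8: open down | closed, stop, $b$ |
| $1-\delta$ | 9: stop down | closed, go, $b$ |

Let $\mathcal T$ consist of the first $20\delta n$ iterations and those of the second group, with endpoints rounded outward. Let $F_n$ be the event that STOCH/OWN adds mass at most $200\delta n$ at $J$ during $\mathcal T$. The set $J$ has three histories, so each iteration adds conditional mean mass at most 3, also under $\mathbb Q_n$. Markov's inequality allows $\beta=1/2$ in Lemma 4. Consider a large $n$ for which $E_n$ occurs.

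*The run follows the table.* Up to errors of $C\sqrt n$:

- $U(\mathrm{open})$ is $\sqrt n$ times its accumulated pushes, and $U(\mathrm{closed})=0$.
- $U(\mathrm{stop})$ is $N$ plus $\sqrt n$ times its accumulated pushes.
- $U(a)=-N$.
- $U(b)$ is $-7N$ plus $\sqrt n$ times its accumulated pushes.

The last item uses that $L$ is open throughout pushes 4 and 6, which follows from the first item and (7).

By (5), $N(20\delta n)\le C\Lambda^2\sqrt n$. Let $\lfloor20\delta n\rfloor\le t\le n$, and suppose that $W$ is inactive in all iterations in $(20\delta n,t]$. Then the same bound holds for $N(t)$. For large $\Lambda$, each completed push outweighs all earlier pushes and all terms $C\sqrt n$. From push 3 on it also outweighs $N$, and for push 2 the term $N$ has the helpful sign. By (7) and (8), up to time $t$ the play after each group is as in the table until the next group starts.

We have $\ell_W=-1$ under *stop*, $\ell_W=1$ under $(\mathrm{go},a)$, and $\ell_W\le7$ always. Before the second group this gives $V_W(t)\le14\delta n-18\delta n+O(1)$. From then on,
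$$V_W(t)\le63\delta n-(\tfrac13+48\delta)n+(\tfrac13-53\delta)n+O(1).$$
In both cases $V_W(t+1)\le-\delta n$, so $W$ is inactive in iteration $t+1$ by Lemma 3. By induction the table holds through time $n$, and $W$ is inactive after $20\delta n$.

*STOCH/OWN and LWA.* Read out at $T=\lfloor2n/3\rfloor$. Outside $\mathcal T$ there are two stretches of length $n/3-O(\delta n)$. The play is (closed, stop) in the first and (open, go) in the second.

In these stretches, player 1's playthrough visits $J$ with probability $1/4$ and $1/2$, respectively. Each such visit adds mass 4. By typicality and $F_n$, STOCH/OWN returns $\hat x(\mathrm{go})\ge2/3-O(\delta)$.

Player 2's playthrough visits $J$ with probability $(1+\varepsilon)/4$ and $1/2$, respectively. So LWA returns $\hat x(\mathrm{go})\ge2/(3+\varepsilon)-O(\delta)$.

Since $\ell_W(\hat x)\ge2\hat x(\mathrm{go})-1$ and $\kappa=1/4$, inequality (4) gives both bounds up to $O(\delta)$.

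*OPT/OWN.* Read out at $T=n$. The rule is exact at $J$, where the weight is 1 and the strategy is constant between own visits. So $\hat x(\mathrm{go})\ge1/3-O(\delta)$.

The set $I$ has no own visit after push 8, and $x^n(b)=1$. The closing update therefore adds at least $n/3-O(\delta n)$ to $b$. The table at $I$ has total mass at most $n$, so it gives $b$ probability at least $1/3-O(\delta)$. Hence
$$\ell_W(\hat x)\ge-1+\tfrac13\big(2+6\cdot\tfrac13\big)-O(\delta)=\tfrac13-O(\delta).$$
Apply (4).

Almost surely, these conclusions hold for infinitely many $n$. Let $\delta\to0$ along a sequence. □

**Proof of Theorem 4.** Write $p=\sigma(K,+)$ and $w=\sigma(J,\mathrm{go})$. The wall losses are
$$\ell_+=16p-12-2x(\mathrm{stop})+2x(b),\qquad\ell_-=4-16p+2x(\mathrm{stop})-x(b).$$
Both lie in $[-14,6]$, and $\ell_++\ell_-\le-7$. Take $x^*$ with $p=1/2$, *go* and $a$, so that $m=4$. Put
$$Z=N_--N_+,\qquad Y=N_--2N_+=\tfrac12(3Z-N).$$

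*Step 1: the walls alternate slowly.* Call an interval $[t,3t/2]$ a *window*. Suppose both walls are active during a late window. Lemma 3 and $\ell_\pm\le6$ give $V_\pm(\lceil t\rceil)\ge-3t-o(t)$. This contradicts $V_+(\lceil t\rceil)+V_-(\lceil t\rceil)\le-7t$.

So almost surely at most one wall is active in each late window. In particular $Y$ and $Z$ are monotone on such a window.

*Step 2: $\rho_t(J)\le C\log t$ for all large $t$.* By the signs in the loss table, a playthrough through $W_+$ cannot raise $D(J)$, and one through $W_-$ cannot lower it. The regret increments of *go* and *stop* are $(1-w)$ and $-w$ times the increment of $D(J)$. Thus $D(J)$ and $R(J,\mathrm{go})$ are monotone on each late window.

Let $G$ bound the increments of $D(J)$. Let $\rho$ and $\bar\rho$ be the values of $\rho(J)$ at the start and end of a window. Consider a step of $D(J)$ that lies entirely on one side of $[-\bar\rho,\bar\rho]$. By (7), the same pure action is played before and after it, so $\rho(J)$ does not change.

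By monotonicity, the remaining steps have total length at most $2\bar\rho+2G$. Now (6) gives $\bar\rho^2\le\rho^2+G(2\bar\rho+2G)$, and hence $\bar\rho\le\rho+3G$. Summing over $O(\log t)$ windows proves the claim.

*Step 3: steering.* Let $A_1=[10^{-6},10^{-5}]$, $A_2=[10^{-4},10^{-3}]$ and $A_3=[10^{-2},10^{-1}]$. Let $f(0)=0$, and let $f$ equal $-\Lambda$, $\Lambda$ and $-\Lambda$ on these three intervals. Extend $f$ linearly between them and as a constant after $A_3$. Use the schedule $\varphi=f'$.

Put $\lambda=2/(1-\varepsilon/2)$. When $w=0$, a toss on player 1's playthrough raises $R(J,\mathrm{go})$ by $\lambda$ or by $3\lambda$. Call such a toss *critical* if $R(J,\mathrm{go})>-3\lambda$ beforehand. Call a critical toss *lucky* if its increment is $\lambda$ when $R(J,\mathrm{go})\le-\lambda$, and $3\lambda$ otherwise. A lucky toss that makes this regret positive makes it larger than $2\lambda$.

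Let $F_n$ be the event that the first 105 critical tosses in $[10^{-6}n,n]$, or all of them if there are fewer, are lucky. Tosses remain fair under $\mathbb Q_n$, so Lemma 4 applies with $\beta=2^{-105}$.

The interval $[10^{-6}n,n]$ is covered by 35 windows. By monotonicity, each late window contains at most three critical tosses. So for large $n$, on $E_n$, every critical toss in this interval is lucky.

On $E_n$, typicality gives
$$\big|R^t(K,+)-R^t(K,-)-\sqrt n\,f(t/n)-16Z(t)\big|\le C\sqrt n.\tag{11}$$
If $p=0$ then $\ell_-\ge3$, and if $p=1$ then $\ell_+\ge2$. Suppose either value persisted throughout an interval $nA_j=[s,10s]$. The corresponding $V(10s)$ would be at least $18s-14s-O(1)$, contrary to Lemma 3.

There are therefore times $t_j\in nA_j$ with $p>0$ at $t_1$ and $t_3$, and $p<1$ at $t_2$. By (7) and (11),
$$Z(t_1),\ -Z(t_2),\ Z(t_3)\ \ge\ (\Lambda/16-C)\sqrt n.$$
Since $|p-1/2|\le1/2$, inequality (5) gives $N(t_1)\le(\Lambda/8+C)\sqrt n$. Hence $Y(t_1)\ge(\Lambda/32-C)\sqrt n$. The constants $C$ do not depend on $\Lambda$, so we can fix $\Lambda$ such that
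$$Y(t_1)\ge\sqrt n,\qquad Z(t_2)\le-\sqrt n,\qquad Z(t_3)\ge\sqrt n.\tag{12}$$
With $\Lambda$ fixed, (5) also gives $N(n)\le C\sqrt n$ on $E_n$.

*Step 4: the order in which $J$ and $I$ switch.* Infinitely many $E_n$ occur, so (12) shows that $N\to\infty$ almost surely.

We have $U(a)=0$. The compensators of $U(b)$, of $U(\mathrm{stop})$ and of the number of own visits to $J$ are $Y$, $-2Z$ and $N/2$. The three martingale parts have predictable variation $O(N)$, so they are $o(N)$ by the martingale strong law. Lemma 1 then gives $\rho(I),\rho(J)=O(\sqrt N)$, and (8) gives
$$D(I)=Y+o(N),\qquad D(J)=2Z+\max\{Y,0\}+o(N).$$
If $\sigma(I,b)>0$, then $Y\ge-o(N)$ by (7). This forces $Z\ge N/3-o(N)$, and so $D(J)>\rho(J)$. Thus, almost surely, for all large $t$,
$$w_t<1\ \Longrightarrow\ \sigma^t(I,b)=0.\tag{13}$$
On $E_n$, the errors $o(N)$ are $o(\sqrt n)$ uniformly over $t\le n$. For large $n$ we therefore have
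$$Y\ge\sqrt n\Rightarrow x(b)=1,\qquad Z\le-\sqrt n\Rightarrow w=0,\qquad Z\ge\sqrt n\Rightarrow w=1.\tag{14}$$

*Step 5: a long gap ends with a large weight.* Fix a large $n$ for which $E_n$ occurs. Let $T$ be the first time after $t_2$ with $w_T>0$. By (12) and (14), $w_{t_2}=0$ and $T\le t_3\le n/10$.

The process $Y$ is monotone on $[t_1/1.2,\,1.2t_1]$, so it is at least $\sqrt n$ on the whole of one side of $t_1$. By (14), $S^T(b)\ge cn$. The same argument for $Z$ around $t_2$ shows that $w_t=0$ at $cn$ or more consecutive times ending at $T-1$.

In iteration $T$, the regret $R(J,\mathrm{go})$ becomes positive. Player 1's playthrough must therefore pass through $W_-$, so $W_-$ is active. By (13), *go* has sampled value zero on that playthrough. The increase thus comes from a critical toss, and this toss is lucky.

Hence $R^T(J,\mathrm{go})>2\lambda$. By Step 1, $W_+$ is inactive during $[T,3T/2]$, so this regret does not decrease there. Step 2 now gives
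$$w_t\ge\frac{2\lambda}{\sqrt2\,\rho_t(J)}\ge\frac c{\log n}\qquad\text{for }T\le t\le3T/2.\tag{15}$$

*Step 6: the error is exploitable.* Read out at some $T'\in[T,3T/2]$, and write $S=S^{T'}$. The sets $K$ and $J$ have weight 1 and no dormant times. By Lemma 2(b), their returned strategies are within $O(n^{-1/8})$ of the exact ones.

At $I$, let $\Phi$ be the dormant sum in Lemma 2(b). By Lemma 2(a), every dormant $t$ beyond a time independent of $n$ has $w_{v(t)}<1$. By (13), such a $t$ contributes only to $a$. So $\Phi(b)=O(1)$.

For each of the $cn$ times with $w_t=0$ just before $T$, no visit is possible before $T$, so $v(t)\in[T,T']$. By (15), $\Phi(a)\ge cn/\log n$. Also $\Phi(a)\le n$ and $cn\le S(b)\le S(\mathrm{go})\le n$. It follows that
$$\hat x(b)=\frac{S(\mathrm{go})}{T'}\cdot\frac{S(b)}{S(\mathrm{go})+\Phi(a)}+O(n^{-1/8})\le\frac{S(b)}{T'}-\frac c{\log n}.$$
The coefficient of $x(b)$ in $\ell_-$ is $-1$. Since $W_-$ is active in iteration $T$, Lemma 3 gives
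$$\ell_-(\hat x)\ge\frac{V_-(T')}{T'}+\frac c{\log n}\ge\frac c{\log n}-\frac{C\sqrt{n\log n}+14(T'-T)}{T'}.$$
We have $10^{-4}n\le T\le n/10$. So for a small constant $c'>0$, the right side is at least $c'/\log T$ whenever $T'-T\le c'T/\log T$. Inequality (4) proves the first claim.

The argument shows that $E_n$ implies this conclusion for all $n\ge n_0$, where $n_0$ is almost surely finite and the constants are deterministic. By Lemma 4, $\liminf_n\mathbb P(E_n\cap\{n_0\le n\})>0$. On that event, at least $cn/\log n$ of the first $n$ read-outs have exploitability at least $c/\log n$. Taking expectations proves the second claim. □
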